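# Private Learning with Switched Feature Conditioning: What Each Switch Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label-private regression by noisy gradient descent when the conditioning matrix, chosen from the public features, may change during training. Jiang, Krichene and Mayoraz proposed one such switch as a heuristic. We determine the value of every number of switches, up to logarithmic factors, for least squares with unknown sample weights and features in any given ellipsoid.

For features with decaying spectrum, one switch can lower the dimension factor in the excess risk from $\sqrt d$ to $d^{1/4}$, which no single conditioning matrix can do. The gains stop after $O(\log d)$ switches, often polynomially short of the best rate. They resume only when the number of switches is proportional to the smoothness of the total loss, which grows linearly with the sample size. The lower bound allows arbitrary public conditioning matrices, noise levels, stable step sizes and iteration counts.

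## 1. Introduction

Under label differential privacy (DP), the learner can inspect the feature matrix at no privacy cost. Jiang, Krichene and Mayoraz (2026), henceforth JKM, use it to build a conditioning matrix $C$. Their algorithm, Cond-DP, runs DPSGD on the features $Cx_i$. For linear regression, they show that whitening improves their risk bound.

With a nonlinear prediction head, they observe that one matrix does not serve the whole run. They therefore propose Switch-Cond-DP, which whitens first and later reverts to the identity. This method has no analysis, and their experiments leave open whether a better fixed matrix would do as well. We ask:

> *Can switching the conditioning matrix beat every fixed choice, and how much is each further switch worth?*

We work with the quadratic model of a nonlinear head. Linearizing the head produces a curvature matrix $X^\top\mathrm{diag}(w)X$ whose weights $w$ cannot be read from the features $X$. We therefore consider weighted least squares, and require the training schedule to be chosen from $X$ alone.

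A Cond-DP step uses the same matrix $C^\top C$ to precondition the gradient and to shape the noise. The ratio between the two is a scalar, which acts as a temperature. Directions with large features need a high temperature to move quickly and privately, while numerous directions with small features need a low one. A fixed $C$ forces all directions to share one temperature at each step. Switching lets a later stage clean up some directions without disturbing the others.

This repair has a limit. If the loss has a narrow valley that involves both kinds of direction, they must move together or alternate very rapidly.

Our contributions are:

1. We give a $K$-stage schedule and bound its risk for every feature matrix (Theorem 4.2).
2. We show that rapid alternation reaches the rate of freely shaped noise (Theorem 4.3).
3. We prove that the better of these two schedules is optimal, up to logarithms, for every $K$ and every enclosing ellipsoid (Theorem 4.4).
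4. We show that a single switch attains the geometric mean of the DPSGD rate and the best rate (Lemma 4.6). It runs DPSGD first and conditions afterwards.

## 2. Related Work

**Conditioning in Private Optimization.** The closest work is JKM, whose guarantees concern one fixed matrix. Rescaling gradients before privatizing them also appears in Pichapati et al. (2019), Li et al. (2022) and Ganesh et al. (2025). Amid et al. (2022) and Koskela et al. (2026) study other preconditioners for private training.

The dimension factor $\sqrt d$ is classical (Bassily et al., 2014). It can be reduced by choosing the noise covariance separately from the preconditioner (Asi et al., 2021), or by private coordinate descent (Mangold et al., 2022). Theorem 4.3 is a cyclic block version of the latter idea. Our main additions are the rates between these two endpoints and the matching lower bound. We know of no earlier risk bounds in terms of the number of conditioning switches.

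**Schedules and Proof Techniques.** The view of private gradient descent as Langevin dynamics goes back to Wang et al. (2015). Ge et al. (2019) and Zhang et al. (2019) compare training schedules on quadratics. Inequality (6) below is a form of the non-commutative union bound of Sen (2012) and Gao (2015). The back-and-forth sweep in Appendix C is the classical symmetric Gauss–Seidel device.

## 3. Preliminaries

**Problem Formulation.** The public matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$. The private labels are $y_i\in[-1,1]$, and the weights are $w_i\in[0,1]$. The loss and its Hessian are
$$F(\theta)=\tfrac12\sum_i w_i(\langle x_i,\theta\rangle-y_i)^2,\qquad H=X^\top\mathrm{diag}(w)X .$$
We assume that $F$ has a minimizer with $\|\theta^*\|\le1$. Dividing our bounds by $n$ gives bounds for the average loss. Adjacent datasets differ in one label. Remark 4.7 treats private weights.

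**Public Features.** Fix semi-axes $1=a_1\ge\dots\ge a_d>0$ and let $\Sigma=\mathrm{diag}(a_j^2)$. The class $\mathcal X(a,L)$ consists of all $X$ with
$$x_i^\top\Sigma^{-1}x_i\le1\ \text{ for all } i,\qquad X^\top X\preceq LI .$$

**Schedules.** Starting from $\theta_0=0$, a Cond-DP step in the original coordinates is
$$\theta_t=\theta_{t-1}-\eta_tC_t^\top\big(C_t\nabla F(\theta_{t-1})+\sigma_tg_t\big),\qquad g_t\sim\mathcal N(0,I).$$
A *schedule* is a finite sequence $(C_t,\eta_t,\sigma_t)$ with $\eta_t,\sigma_t>0$, chosen from $X$. The matrices may be singular and need not commute. A *stage* is a run of steps with the same $C_t$, so $K$ stages involve $K-1$ switches. The output $\hat\theta$ is any prescribed convex combination of the iterates of the final stage. This covers both the average and the last iterate.

**Definition 3.1.** A schedule is *admissible* at level $\mu\in(0,1]$ if
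$$\max_i\sum_t\frac{\|C_tx_i\|^2}{\sigma_t^2}\le\mu^2,\qquad \eta_t\,C_tX^\top XC_t^\top\preceq I\ \text{ for all }t .$$

The first condition is Gaussian privacy accounting. The second is the usual stability condition for gradient descent. The step size in JKM's convex theorem satisfies it once the number of iterations is large.

The *risk* of a schedule on $X$ is $\sup_{w,y}\big(\mathbb EF(\hat\theta)-F(\theta^*)\big)$. We define $\mathcal R_K$ as the supremum, over $X\in\mathcal X(a,L)$, of the infimum of this risk over admissible schedules with at most $K$ stages.

**Notation.** We write $\|e\|_H^2=e^\top He$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Let $J=\lfloor\log_2d\rfloor+1$ and $\Lambda=\log(8dK/a_d)$.

## 4. Cond-DP in Stages

The following quantity governs $K$ stages:
$$\alpha_K=\min_{1\le k_1\le\dots\le k_K=d}\ \max\Big\{k_1^{1/2},\ \max_{2\le s\le K}\ \max_{k_{s-1}<j\le k_s}\big(k_s\,j\,a_j^2\big)^{1/4}\Big\},$$
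where the $k_s$ are integers. We have $\alpha_1=\sqrt d$, and $\alpha_K$ is non-increasing. It is always at least
$$\alpha_\infty:=\max_j\sqrt{j\,a_j}.$$
Taking $k_s=\min\{d,2^{s-1}\}$ shows that $\alpha_K\le2^{1/4}\alpha_\infty$ for $K\ge J+1$.

For $P\succeq0$ and $\tau>0$, let $\mathrm{Run}(P,\tau)$ be a stage of $T\ge L\|P\|$ steps with $C=P^{1/2}$, $\eta=1/T$ and $\sigma^2=\tau T$. We call $\tau$ its *temperature*.

> **Algorithm 1.**
> Let $k_1,\dots,k_K$ attain $\alpha=\alpha_K$, and set $p=\mu/\big(\alpha\sqrt{K^3(1+\log d)}\big)$.
>
> 1. Execute $\mathrm{Run}(P_1,\tau_1)$ with $P_1=pI$ and $\tau_1=Kp/\mu^2$.
> 2. For each $s=2,\dots,K$ with $k_s>k_{s-1}$, execute $\mathrm{Run}(P_s,\tau_s)$ with
> $$P_s=\frac p{\alpha^2}\,\mathrm{diag}\big(\min\{j,k_s\}\,\mathbf 1\{j>k_{s-1}\}\big)_{j\le d},\qquad \tau_s=\frac{Kp\alpha^2}{\mu^2k_s}.$$
> 3. Return the last iterate.

### 4.1 Privacy and Utility Guarantees

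We state the privacy guarantee first, then two upper bounds and the lower bound. They are proved in Appendices A, B, C and D, respectively.

**Theorem 4.1 (Privacy).** Every admissible schedule is $(\epsilon,\delta)$-label DP with $\epsilon=2\mu^2+2\mu\sqrt{2\log(1/\delta)}$, for all $\delta\in(0,1)$. Algorithm 1 is admissible.

**Theorem 4.2 (Few switches).** On every $X\in\mathcal X(a,L)$, Algorithm 1 has risk at most $\sqrt{K^3(1+\log d)}\;\alpha_K/\mu$.

**Theorem 4.3 (Many switches).** For every $X\in\mathcal X(a,L)$ and every $K$, some admissible schedule with at most $K$ stages has risk $\lesssim\|a\|_2/\mu+J^3L/K$.

**Theorem 4.4 (Lower bound).** Let $L\ge2\sqrt d/\mu$. There is one matrix $X\in\mathcal X(a,L)$ on which, for every $K$, every admissible schedule with at most $K$ stages has risk at least
$$\Lambda^{-O(1)}\Big(\frac{\|a\|_2}\mu+\min\Big\{\frac{\alpha_K}\mu,\frac LK\Big\}\Big).$$

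Apply Theorem 4.2 with $\min\{K,J+1\}$ stages. For $L\ge2\sqrt d/\mu$, the three bounds then give, up to factors $\Lambda^{O(1)}$,
$$\boxed{\ \mathcal R_K\ \asymp\ \frac{\|a\|_2}\mu+\min\Big\{\frac{\alpha_K}\mu,\ \frac LK\Big\}\quad\text{for all }K\ge1.\ }$$

**Remark 4.5 (The plateau).** For $J+1\le K\le\mu L/\alpha_\infty$, the risk stays at $\alpha_\infty/\mu$ up to logarithms. For the hard matrix of Theorem 4.4 with $a$ fixed, $L$ is proportional to $n$. The plateau therefore lengthens linearly with the dataset.

### 4.2 A Single Switch

One switch admits a simpler schedule with no logarithmic loss. The proof is in Appendix B.

**Lemma 4.6.** Let $p=\mu/\big(2(\sqrt d\,\|a\|_2)^{1/2}\big)$ and $q=p\|a\|_2/\sqrt d$. Execute $\mathrm{Run}(pI,2p/\mu^2)$, then $\mathrm{Run}(q\Sigma^{-1},2q/\mu^2)$, and return the last iterate. This schedule is admissible and has risk at most
$$\frac2\mu\sqrt{\sqrt d\cdot\|a\|_2}.$$

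**Comparison.** The first stage is DPSGD. When $\Sigma$ is proportional to $X^\top X$, the second stage uses exactly the whitening matrix of JKM. The schedule is then Switch-Cond-DP with its two phases exchanged. DPSGD removes the bias, and the cooler whitened stage removes the noise left behind. This does not contradict JKM's experiments, which use Adam, non-convex models and a limited number of epochs.

For $a_j=j^{-\beta}$, the values of $\mu\mathcal R_K$ up to logarithms are as follows. The two middle columns assume that the term $L/K$ is not yet active.

| $\beta$ | No switch | $K\ge2$ stages | Plateau | $K\ge\mu L$ |
|---|---|---|---|---|
| $1/2$ | $d^{1/2}$ | $d^{1/4}$ | $d^{1/4}$ | $1$ |
| $3/4$ | $d^{1/2}$ | $d^{1/(8-12\cdot2^{-K})}$ | $d^{1/8}$ | $1$ |
| $1$ | $d^{1/2}$ | $d^{1/(4K-2)}$ | $1$ | $1$ |

**Remark 4.7 (Private weights).** The weights may themselves be sensitive, for example when $w_i$ records whether a conversion occurred. Let $T$ be the total number of steps in Lemma 4.6, let $\pi\in(0,1)$, and put $G=4+\sqrt{2\log(T/\pi)}$. Replace $\mu$ by $\mu/G$, and clip each residual $w_i(\langle x_i,\theta\rangle-y_i)$ to $[-G,G]$. The privacy guarantee then covers the pair $(w_i,y_i)$. With probability at least $1-\pi$, no residual is ever clipped (Appendix B).

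## 5. Conclusion

For weighted least squares, switching can beat every fixed conditioning matrix by a polynomial factor in the dimension. The first $O(\log d)$ switches provide all of this gain until the number of switches approaches $\mu L/\alpha_\infty$.

The characterization is worst-case over feature matrices in a given ellipsoid. Its lower bound extends to any class of losses containing weighted least squares, but we prove the upper bounds only for quadratics. The lower bound does not cover momentum, weight decay, projection, clipping, unstable steps, or matrices chosen from earlier noisy gradients.

## A. Privacy Analysis

**Proof of Theorem 4.1.** Changing $y_i$ moves $C_t\nabla F$ by at most $2\|C_tx_i\|$. For this pair of datasets, step $t$ therefore has Rényi divergence of order $r$ at most $2r\|C_tx_i\|^2/\sigma_t^2$. These bounds add under adaptive composition, so the schedule is $2\mu^2$-zCDP. A $\varrho$-zCDP algorithm is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

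The stage $\mathrm{Run}(P,\tau)$ is stable, and it contributes $x_i^\top Px_i/\tau$ to the privacy sum. For diagonal $P$, we have $x_i^\top Px_i\le\max_jP_{jj}a_j^2$. In Algorithm 1, this maximum equals $p$ for $s=1$. For $s\ge2$, it is attained at some $j\in(k_{s-1},k_s]$, so it is at most $p\alpha^2/k_s$ by the definition of $\alpha_K$. Each stage thus contributes at most $\mu^2/K$. ∎

## B. Risk with Few Switches

Since $\nabla F(\theta)=H(\theta-\theta^*)$, the stage $\mathrm{Run}(P,\tau)$ maps the error $e=\theta-\theta^*$ to $Se+\zeta$. Here $S$ is the $T$-th power of $I-PH/T$, and $\zeta$ is an independent centered Gaussian vector with some covariance $N$. The excess loss is $\frac12\|e\|_H^2$.

**Lemma B.1.**

1. $\|Se\|_H\le\|e\|_H$.
2. If $e=P^{1/2}z$, then $\|Se\|_H\le\|z\|$, and $Se=P^{1/2}z'$ for some $z'$ with $\|z'\|\le\|z\|$.
3. $N\preceq\tau P$ and $H^{1/2}NH^{1/2}\preceq\tau I$.

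*Proof.* Part 1 holds because $0\preceq H^{1/2}PH^{1/2}/T\preceq I$.

Put $M=P^{1/2}HP^{1/2}$, so that $(I-PH/T)P^{1/2}=P^{1/2}(I-M/T)$. Part 2 follows because, for $x\in[0,T]$, we have $0\le1-x/T\le1$ and $x(1-x/T)^{2T}\le1$.

Finally, $N=\tau P^{1/2}\psi(M)P^{1/2}$, where
$$\psi(x)=\frac1T\sum_{l=0}^{T-1}(1-x/T)^{2l}\le\min\{1,1/x\}.$$
The nonzero eigenvalues of $H^{1/2}NH^{1/2}$ are those of $\tau M\psi(M)$, which gives part 3. ∎

**Proof of Lemma 4.6.** Each stage contributes at most $\mu^2/2$ to the privacy sum. By parts 1 and 2, the squared $H$-norm of the final bias is at most $1/p$.

The first stage creates noise with covariance at most $(2p^2/\mu^2)I$. By part 2, its expected squared $H$-norm after the second stage is at most $(2p^2/\mu^2)\operatorname{tr}(\Sigma)/q$. By part 3, the second stage's own noise contributes at most $2qd/\mu^2$. Twice the risk is therefore at most
$$\frac1p+\frac{2p^2\|a\|_2^2}{q\mu^2}+\frac{2qd}{\mu^2}=\frac4\mu\big(\sqrt d\,\|a\|_2\big)^{1/2}.\qquad∎$$

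**Proof of Remark 4.7.** After clipping, replacing $(w_i,y_i)$ moves the conditioned gradient by at most $2G\|C_tx_i\|$, so Appendix A applies.

Now consider the unclipped run. Its first stage is non-expansive in $\|\cdot\|$, and its second in $\|\cdot\|_\Sigma\le\|\cdot\|$. The mean error thus has $\Sigma$-norm at most $1$ at all times. The noise of each stage has expected squared $\Sigma$-norm at most $\|a\|_2/(2\sqrt d)\le\frac12$ at all times.

Gaussian concentration and a union bound give $\max_t\|\theta_t-\theta^*\|_\Sigma\le G-2$ with probability at least $1-\pi$. Every residual is at most $\|\theta_t-\theta^*\|_\Sigma+2$ in absolute value. ∎

**Proof of Theorem 4.2.** The bias again contributes at most $1/p$. Put
$$\nu^2=Kp^2/\mu^2,\qquad \kappa=\nu^2\alpha^2/p .$$
Every executed stage satisfies $N_s\preceq\tau_sP_s\preceq\nu^2I$ and $\tau_s\le\kappa/k_s$. For $s=1$, the latter uses $k_1\le\alpha^2$.

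The noise of stage $s$ contributes $\|Y_s\|_F^2$, where
$$Y_s=H^{1/2}S_K\cdots S_{s+1}N_s^{1/2}$$
and skipped stages are omitted. We claim that, for each $i\le d$, the bound $\|Y_sz\|^2\le(\kappa/i)\|z\|^2$ holds on a subspace of codimension at most $K(i-1)$.

If $i\le k_s$, the bound holds everywhere by parts 1 and 3 of Lemma B.1. Otherwise, choose $r>s$ with $k_{r-1}<i\le k_r$. Follow the vector $N_s^{1/2}z$ through the maps $S_{s+1},\dots,S_r$, and require its first $i-1$ coordinates to vanish on entry to each. This imposes at most $K(i-1)$ linear conditions on $z$.

On entry to a stage $r'<r$, the vector lies in the top eigenspace of $P_{r'}$. By part 2, that stage does not increase its Euclidean norm. It therefore enters stage $r$ with norm at most $\nu\|z\|$, supported on coordinates where $(P_r)_{jj}\ge pi/\alpha^2$. Parts 2 and 1 now prove the claim.

By the min–max principle, singular value number $K(i-1)+1$ of $Y_s$ has square at most $\kappa/i$. Hence $\|Y_s\|_F^2\le K\kappa(1+\log d)$. Summing over the stages, twice the risk is at most
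$$\frac1p+\frac{K^3p\alpha^2(1+\log d)}{\mu^2}.$$
Substituting $p$ finishes the proof. ∎

## C. Risk with Many Switches

**Proof of Theorem 4.3.** Put $m=2J$. If $K<m$, one step with $C=0$ has risk at most $L/2$, which suffices. Otherwise, let $N=\lfloor K/m\rfloor$.

For $0\le s<J$, let $D_s$ project onto the coordinates in $[2^s,2^{s+1})$, and put $b_s=a_{2^s}$. Then $\sum_s2^sb_s^2\le2\|a\|_2^2$. A *sweep* takes one step with each of
$$C=D_0,\dots,D_{J-1},D_{J-1},\dots,D_0 .$$
It uses $\sigma^2=2Nb_s^2/\mu^2$ on block $s$ and a common step size $\eta\le1/(2m^2L)$. Perform $N$ sweeps and return the last iterate. This schedule is admissible, because $\sum_s\|D_sx_i\|^2/b_s^2\le1$.

Within a sweep, write $A_t=\eta C_t^\top C_t$ and $R_t=(I-A_mH)\cdots(I-A_{t+1}H)$. By telescoping, the sweep maps $e$ to $(I-PH)e+\zeta$, where $P=\sum_tR_tA_t$.

The matrix $P$ is the sum of $(-1)^{r-1}A_{t_1}HA_{t_2}\cdots HA_{t_r}$ over all sequences $t_1>\dots>t_r$. It is symmetric because the sweep is a palindrome. Also, $\|R_t-I\|\le(1+\eta L)^m-1\le1/m$ and $\sum_tA_t=2\eta I$. Consequently,
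$$\eta I\preceq P\preceq3\eta I,\qquad \mathbb E\|\zeta\|^2\le32N\eta^2\|a\|_2^2/\mu^2 .$$

The eigenvalues $x$ of $P^{1/2}HP^{1/2}$ lie in $[0,1]$. On that interval, $x(1-x)^{2N}\le1/N$ and $\sum_{l\ge0}x(1-x)^{2l}\le1$. The noise vectors of different sweeps are i.i.d., so twice the risk is at most
$$\frac{\|\theta^*\|_{P^{-1}}^2}N+\mathbb E\|\zeta\|_{P^{-1}}^2\le\frac1{\eta N}+\frac{32\eta N\|a\|_2^2}{\mu^2}.$$
Take $\eta N=\min\{\mu/\|a\|_2,\ N/(2m^2L)\}$. ∎

## D. Lower Bound

### D.1 The feature matrix

Call $k\in\{1,2,4,\dots,2^{J-1}\}$ a *level*. Put $L'=L/J$, which is at least $1$, and $\lambda=L'/8$. For each level $k$, include the following rows in $X$:

- $\lfloor L'\rfloor$ copies of $\frac12e_1$;
- for each $2\le j\le k$, with $\gamma=(k-1)^{-1/2}$, $\lfloor L'/a_k^2\rfloor$ copies of each of $\frac{a_k}2e_j$ and $\frac{a_k}2(e_j\pm\gamma e_1)$.

All rows lie in the ellipsoid, and each level contributes at most $\frac34L'I$ to $X^\top X$. Thus $X\in\mathcal X(a,L)$.

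For every $0<h\le\lambda$, suitable weights realize either of the following Hessians on the first $k$ coordinates, with zeros elsewhere:
$$hI\qquad\text{or}\qquad H_v=he_1e_1^\top+\lambda\sum_{j=2}^k(e_j-v_je_1)(e_j-v_je_1)^\top,\quad v_j\in\{\pm\gamma\}.$$
The labels $y=X\theta^*$ realize any minimizer in the unit ball. On these instances, the first $k$ coordinates evolve on their own, and their law depends only on the leading $k\times k$ blocks of the matrices $C_t^\top C_t$. When working at level $k$, all matrices denote these blocks.

Fix an admissible schedule. The claimed bound is non-increasing in $K$, so we may assume that it has exactly $K$ stages. Let $\rho>0$ be any upper bound on its risk. The bracket in Theorem 4.4 is at most $2\sqrt d/\mu\le L$, so we may also assume
$$\rho\le\min\{\sqrt d/\mu,\ \lambda/2048\}.\tag{1}$$

### D.2 One temperature per stage

In the final stage, let $t^\circ$ be a median of the output weights. In every other stage, let $t^\circ$ be the last step. For stage $s$ with matrix $C$, taking sums within that stage, define
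$$P_s=\Big(\sum_{t\le t^\circ}\eta_t\Big)C^\top C,\qquad Q_s=\Big(\sum_t\sigma_t^{-2}\Big)C^\top C,\qquad\tau_s=\frac{\sum_{t\le t^\circ}\eta_t}{\sum_t\sigma_t^{-2}} .$$
Then $P_s=\tau_sQ_s$, and $\tau_s$ does not depend on the level. At level $k$, admissibility gives
$$\sum_s(Q_s)_{11}\le4\mu^2,\qquad\sum_s\operatorname{tr}Q_s\le4k\mu^2/a_k^2.\tag{2}$$

For one of the Hessians $H$ above, put $G_s=H^{1/2}C^\top CH^{1/2}$ and $M_s=H^{1/2}P_sH^{1/2}$. Define
$$B_s=\prod_{t\le t^\circ}(I-\eta_tG_s),\qquad R_s=B_K\cdots B_{s+1},\qquad Z_s=(I-B_s)M_s^{-1/2},$$
with $R_K=I$ and with $Z_s=0$ on $\ker M_s$. The matrices $B_s$ and $M_s$ share an eigenbasis. By stability, their corresponding eigenvalues $b$ and $x$ satisfy
$$\max\{0,1-x\}\le b\le e^{-x}.\tag{3}$$

**Lemma D.1.** For each such $H$ and each $\theta^*$ in the unit ball of $\mathbb R^k$,
$$\|R_0H^{1/2}\theta^*\|^2+\sum_s\tau_s\|R_sZ_s\|_F^2\le8\rho.\tag{4}$$

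*Proof.* Consider a stage with output weights $\omega_u$. In a non-final stage, these form a point mass on the last step. In the coordinates $H^{1/2}(\theta-\theta^*)$, the stage applies $\varphi(G_s)$ and adds independent noise with covariance $\psi(G_s)$, where
$$\varphi(z)=\sum_u\omega_u\prod_{t\le u}(1-\eta_tz),\qquad\psi(z)=z\sum_t\eta_t^2\sigma_t^2c_t(z)^2,$$
and $c_t(z)=\sum_{u\ge t}\omega_u\prod_{t<r\le u}(1-\eta_rz)$.

Telescoping gives $1-\varphi(z)=z\sum_t\eta_tc_t(z)$. By Cauchy–Schwarz, for $z>0$,
$$\psi(z)\ge\frac{(1-\varphi(z))^2}{z\sum_t\sigma_t^{-2}} .$$

In a non-final stage, $\varphi(G_s)=B_s$. In the final stage, the partial products are non-increasing and lie in $[0,1]$. The median property then gives $\varphi(G_K)\succeq B_K/2$ and $I-\varphi(G_K)\succeq(I-B_K)/2$.

These matrices commute. Hence $\|\varphi(G_K)\xi\|\ge\|B_K\xi\|/2$ for all $\xi$, and $\psi(G_s)\succeq\tau_sZ_s^2/4$ in every stage. The squared bias and the noise variances sum to at most $2\rho$, which gives (4). ∎

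Let $\operatorname{med}(P)$ be the $\lceil k/2\rceil$-th largest eigenvalue of $P$. At level $k$, define
$$m_s=\min\{(P_s)_{11},\ \operatorname{med}(P_s)\},\qquad m=\sum_sm_s .$$
The quantity $m$ measures how much the first coordinate and a typical other direction move within the same stages.

### D.3 A narrow valley forces joint movement

**Lemma D.2.** There is a threshold $k_0=O(\log 2K)$, with $k_0\ge2$, such that every level $k\ge k_0$ satisfies
$$\rho\gtrsim\frac1{m+K/\lambda}.$$

*Proof.* Let $\Pi_s$ project onto the eigenvectors of $P_s$ with eigenvalue at most $\operatorname{med}(P_s)$. Its rank is at least $k/2$. Choose the signs of $v$ uniformly at random and put $u=(1,v_2,\dots,v_k)$. Then
$$\mathbb E\|\Pi_su\|^2\ge\gamma^2\operatorname{tr}\Pi_s\ge\tfrac12 .$$

A convex $\gamma$-Lipschitz function of independent signs deviates from its median by $t$ or more with probability at most $4e^{-t^2/(16\gamma^2)}$ (Talagrand, 1995). The median of $\|\Pi_su\|$ is therefore at least $2^{-1/2}-8\gamma$. For large $k$, it follows that $\Pr(\|\Pi_su\|<\frac12)\le4e^{-\Omega(k)}$.

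For $k\ge k_0$, a union bound over the stages yields one $v$ with $\|\Pi_su\|\ge\frac12$ for all $s$. For this $v$,
$$u^\top(P_s+I/\lambda)^{-1}u\ge\frac1{4(\operatorname{med}(P_s)+1/\lambda)}.\tag{5}$$

Take $H=H_v$ with $h=1/\big(32(m+K/\lambda)\big)\le\lambda$, and take $\theta^*=u/2$. Since $Hu=he_1$, the vector $f=H^{1/2}u/\sqrt h$ has unit norm. By (3), $1-b\le2x/(1+x)$. For invertible $P_s$, this gives
$$\delta_s:=\langle f,(I-B_s)f\rangle\le2\langle f,M_s(I+M_s)^{-1}f\rangle=2h\big[(P_s^{-1}+H)^{-1}\big]_{11}.$$

The last matrix entry is at most $(P_s)_{11}$. Moreover, $\theta^\top H\theta\ge\lambda\|\theta-u\|^2$ whenever $\theta_1=1$. The reciprocal of that entry is therefore
$$\min_{\theta_1=1}\theta^\top(P_s^{-1}+H)\theta\ \ge\ \min_\theta\big(\theta^\top P_s^{-1}\theta+\lambda\|\theta-u\|^2\big)=u^\top(P_s+I/\lambda)^{-1}u .$$
Both resulting bounds on $\langle f,M_s(I+M_s)^{-1}f\rangle$ extend to singular $P_s$ by continuity. With (5), they give $\delta_s\le8h(m_s+1/\lambda)$. Hence $\sum_s\delta_s\le\frac14$.

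For $0\preceq B\preceq I$ and any $\xi$, write $B\xi-f=B(\xi-f)+(I-B)(-f)$. Convexity of the square, applied in an eigenbasis of $B$, gives
$$\|B\xi-f\|^2\le\|\xi-f\|^2+\langle f,(I-B)f\rangle.\tag{6}$$
Iterating (6) yields $\|R_0f-f\|^2\le\frac14$, so $\|R_0f\|\ge\frac12$. Now (4) gives $8\rho\ge h/16$. ∎

### D.4 Joint movement creates noise that must be removed

Fix a level and take $H=hI$. Define
$$g(h)=\operatorname{tr}(I-R_0),\qquad h_0=\frac{2048\,\rho}{1+km^2/\mu^2}.$$
The function $g$ is a polynomial with $g(0)=0$. By (1), $h_0\le\lambda$.

**Lemma D.3.** At every level, $g(h_0)>k/64$, and
$$\rho^2\gtrsim\frac{ka_k^2}{\mu^2}\Big(1+\frac{km^2}{\mu^2}\Big).\tag{7}$$

*Proof.* Set $h=h_0$ and suppose that $g(h)\le k/64$. Then $\|R_0\|_F^2\ge(\operatorname{tr}R_0)^2/k\ge31k/32$. All factors are contractions, so the same lower bound holds for each $\|R_s\|_F^2$ and each $\|B_s\|_F^2$.

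By (3), at most $k/16$ eigenvalues of $M_s=hP_s$ exceed $1$. The spectral projector $\Pi$ of $M_s$ for the interval $[hm_s,1]$ therefore has rank at least $7k/16$. It follows that
$$\|R_s\Pi\|_F^2\ge\frac{7k}{16}-\frac k{32}\ge\frac k4 .$$
Since $(1-e^{-x})^2/x\ge x/4$ on $(0,1]$, we obtain $\|R_sZ_s\|_F^2\ge hm_sk/16$.

By (2), $\sum_sm_s/\tau_s\le4\mu^2$. Cauchy–Schwarz then gives $\sum_s\tau_sm_s\ge m^2/(4\mu^2)$, and (4) yields $\rho\ge hkm^2/(512\mu^2)$. Choosing $\theta^*$ to be a top right singular vector of $R_0$ in (4) also yields $\rho\ge h/16$. Averaging these two bounds gives
$$\rho\ge\frac{h(1+km^2/\mu^2)}{1024}=2\rho,$$
a contradiction.

For (7), use the identity $I-R_0=\sum_sR_s(I-B_s)=\sum_sR_sZ_sM_s^{1/2}$. By Cauchy–Schwarz, (4) and (2),
$$\Big(\frac k{64}\Big)^2\le g(h_0)^2\le8\rho\sum_s\frac{\operatorname{tr}M_s}{\tau_s}\le\frac{32\rho h_0k\mu^2}{a_k^2}.$$
Substituting $h_0$ gives (7). ∎

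**Lemma D.4.** At every level, some stage $s$ satisfies
$$\frac{a_k^2}{Kh_0\mu^2}\ \lesssim\ \tau_s\ \lesssim\ (K\Lambda)^4\,\frac\rho k .$$

*Proof.* For $0<h\le h_0$, put $D_s=-h\,\partial B_s/\partial h$. Then
$$h\,g'(h)=\sum_s\operatorname{tr}(R_sD_sB_{s-1}\cdots B_1).$$
An eigenvalue of $M_s$ has the form $x=\sum_tx_t$, with one term $x_t\in[0,1]$ for each step up to $t^\circ$. The corresponding eigenvalue of $D_s$ is
$$\sum_tx_t\prod_{r\ne t}(1-x_r)\ \in\ [0,\ xe^{1-x}].$$

We bound each summand of $h\,g'(h)$ in two ways. First, by (2), it is at most
$$\operatorname{tr}D_s\le e\operatorname{tr}M_s\le4eh\tau_sk\mu^2/a_k^2 .$$
Second, (3) and the inequality $x^{3/2}\le e^x-1$ show that $D_s=Z_sE_s$ for some $E_s$ with $\|E_s\|\le e$. By (4), the summand is then at most
$$e\sqrt k\,\|R_sZ_s\|_F\le e\sqrt{8\rho k/\tau_s}.$$

Put $U_s=\sqrt{\rho/(k\tau_s)}$ and $V_s=h_0\tau_s\mu^2/a_k^2$. Integrating $g'$ over $[0,h_0]$ and using $g(h_0)>k/64$, we get
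$$1\lesssim\sum_s\int_0^1\min\{U_s,V_sz\}\,\frac{dz}z .$$
Choose a stage whose integral is $\gtrsim1/K$. That integral is at most $V_s$, which proves the lower bound on $\tau_s$.

If $U_s\ge1$, the upper bound on $\tau_s$ is immediate, so suppose $U_s<1$. By (1), $U_s^2V_s\le W:=2048d/a_d^2$. The integral is then at most
$$U_s\big(1+\log_+(V_s/U_s)\big)\le U_s\big(1+\log(W/U_s^3)\big)\le\sqrt{U_s}\,(4+\log W).$$
Hence $U_s\gtrsim(K\Lambda)^{-2}$, which proves the upper bound. ∎

### D.5 Proof of Theorem 4.4

Write $r=\rho\mu$. By (7), $r\gtrsim\sqrt k\,a_k$ at every level. In particular $r\gtrsim1$, and
$$\|a\|_2^2\le\sum_{\text{levels }k}ka_k^2\lesssim Jr^2 .$$
This accounts for the first term of the theorem.

Let $c$ be a sufficiently small absolute constant. If $\rho\ge c\lambda/K$, the second term is accounted for as well. Otherwise, Lemma D.2 gives
$$m\gtrsim1/\rho\quad\text{at every level }k\ge k_0.\tag{8}$$
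It remains to prove that $\alpha_K\le\Lambda^{O(1)}r$. This is immediate if $d\le2k_0$, so assume $d>2k_0$.

**Case $K\ge J+1$.** At levels $k\ge k_0$, (7) and (8) give $r^4\gtrsim k^2a_k^2$. At smaller levels, $\sqrt{ka_k}\le\sqrt{k_0}\lesssim\sqrt{k_0}\,r$. Every $j$ lies in $[k,2k)$ for some level $k$, and then $ja_j\le2ka_k$. Thus
$$\alpha_K\le2^{1/4}\alpha_\infty\lesssim\sqrt{k_0}\,r .$$

**Case $K\le J$.** Sort the numbers $\mu\tau_s$ as $t_1\ge\dots\ge t_K$. By (2), $m\le4\mu^2\max_s\tau_s$. By (8), $h_0\lesssim\rho^3\mu^2/k$ at levels $k\ge k_0$. Combining these facts with (8) and Lemma D.4, we find $\Gamma=\Lambda^{O(1)}$, with $\Gamma\ge1$, such that:

- $t_1\ge1/(\Gamma r)$;
- for each level $k\ge k_0$, some $t_s$ lies in $\big[\,ka_k^2/(\Gamma r^3),\ \Gamma r/k\,\big]$.

Set $z_s=2\Gamma r/t_s$. This sequence is non-decreasing, and $z_1\le2\Gamma^2r^2$. For $2k_0<j\le d$, apply the second property to the level with $k\le j<2k$. It gives an index $s(j)$ such that
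$$z_{s(j)}>j,\qquad z_{s(j)}\,j\,a_j^2\le4\Gamma^2r^4.\tag{9}$$

Define $k_s=\min\{d,\lfloor\max\{z_s,2k_0\}\rfloor\}$ for $1\le s\le K$. Taking $j=d$ in (9) shows that $k_K=d$.

Suppose $s\ge2$ and $k_{s-1}<j\le k_s$. Then $j>\max\{z_{s-1},2k_0\}$, so $s(j)\ge s$ and $k_s\le z_{s(j)}$. By (9), $k_sja_j^2\le4\Gamma^2r^4$. Using these cut points in the definition of $\alpha_K$ gives
$$\alpha_K\le\sqrt{2k_0}+2\Gamma r\le\Lambda^{O(1)}r .\qquad∎$$
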